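# The order of correlation needed to detect monotone regulation under intrinsic noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** When genes are statistically independent, a monotone Boolean function is correlated with each of its relevant inputs, which gives a fast way to infer network structure. In the states that a network produces itself, genes are dependent. If its updates are noisy, however, each such state is a random vector whose bits have been flipped independently. We ask how much of the correlation method this remaining independence preserves.

**Results:** Let k arbitrarily distributed inputs be flipped independently with probability (1−ρ)/2, where 0<ρ<1, before a monotone function reads them. For k≥2 and (k−1)ρ²≤1, we prove that the signed covariances between inputs and output sum to at least 1−(k−1)ρ² times the total influence. This factor is best possible. For all k and ρ, the number of inputs that must be examined jointly to see any dependence is Θ(1+ρ²k) in the worst case, with absolute constants. Consequently, for fixed k and ρ, the wiring of every synchronous monotone network with n genes, in-degree at most k and this noise can be recovered with high probability from O(log n) consecutive, exactly observed states. The running time is $n^{O(1+\rho^2k)}$, and it is O(n² log n) if (k−1)ρ²<1.

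## 1 INTRODUCTION

An exhaustive search for the regulators of n genes, such as the best fit algorithm of Lähdesmäki *et al.* (2003), takes time $O(n^{k+1}m)$ for m examples and in-degree k. Maucher *et al.* (2011) reduced this to $O(n^2m)$ for monotone networks by correlating successive states. Their method rests on an identity that also underlies the learning of monotone juntas (Mossel *et al.*, 2003): under a product distribution, the covariance of a monotone function with an input is proportional to the influence of that input. They point out that dependent examples violate this hypothesis, and they examine the effect experimentally.

Some hypothesis is needed. Minsky and Papert (1969) found monotone functions that are not the sign of any polynomial of low degree. By linear programming duality (cf. Aspnes *et al.*, 1994), such a function is independent of every small set of its inputs under a suitable distribution. Under the uniform distribution, a nonconstant monotone function can only approximate this behavior (Dachman-Soled *et al.*, 2015).

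Positive results for dependent data use additional structure. Chandrasekaran and Klivans (2025) learn juntas under Markov random fields with randomly perturbed external fields. Gaitonde *et al.* (2024) learn Markov random fields from dynamics that update one site at a time. For continuous dynamics, Lünsmann *et al.* (2017) describe a transition to reconstructibility by correlation at weak coupling. These results do not cover the synchronous dynamics of an arbitrary monotone network.

We assume only that every gene makes its own update errors. The state is then a product distribution given its predecessor, but that distribution is unknown and changes at every step. We determine, up to absolute constants, the order of correlation that is needed under this assumption. Both monotonicity and noise are necessary for a small order: parity requires order k at every noise level, and monotone functions turn out to require order Ω(k) when the noise is weak.

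Section 2 proves a sharp inequality for Pearson correlation, then the general upper bound, and then derives an inference algorithm. Section 3 proves the matching lower bound.

## 2 METHODS—NOISE AND MONOTONE FUNCTIONS

*Noisy Boolean networks:* we code the two states of a gene by ±1. Fix $0<\rho<1$ and put $\epsilon=(1-\rho)/2$. A noisy network with functions $f_1,\dots,f_n$ evolves by
$$X_j^{(t+1)}=\eta_j^{(t)}f_j(X^{(t)}),$$
where the signs $\eta_j^{(t)}$ are independent of each other and of $X^{(0)}$, and equal $-1$ with probability $\epsilon$. The noise is intrinsic: the next update reads the flipped value.

*Monotonicity and influence:* for $f:\{\pm1\}^k\to\mathbb R$, let $\partial_if=(f|_{x_i=1}-f|_{x_i=-1})/2$. The set rel(f) of relevant variables consists of the i with $\partial_if\not\equiv0$. As in Maucher *et al.* (2011), f is *monotone* if there are signs $\sigma_i$ with $\sigma_i\partial_if\ge0$ for all i. It is *increasing* if all signs can be taken to be +1. Its total influence under a distribution D is $I_D(f)=\sum_iE_D|\partial_if|$. For a product distribution,
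$$\operatorname{Cov}(X_i,f(X))=\operatorname{Var}(X_i)\,E[\partial_if],\tag{1}$$
and $E[\partial_if]$ is the derivative of $E[f]$ with respect to the mean of $X_i$.

*Noisy distributions:* a random vector X is *ρ-noisy* if it arises from some random $Y\in\{\pm1\}^k$ by independent flips of probability $\epsilon$. Equivalently, its law is a mixture of product distributions whose means all lie in $[-\rho,\rho]$. The property is preserved by mixing, by taking marginals and by changing signs of coordinates. Conditioning on some coordinates only reweights the mixture, so the other coordinates remain ρ-noisy. Every point has probability at least $\epsilon^k$. All states of a noisy network after the initial one are ρ-noisy.

*Order of correlation:* let $d(k,\rho)$ be the least d with the following property. For every nonconstant monotone $f:\{\pm1\}^k\to\{\pm1\}$ and every ρ-noisy X, some product of at most d coordinates has nonzero covariance with f(X). Equivalently, f(X) and $X_S$ are dependent for some S with $|S|\le d$.

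Clearly $1\le d(k,\rho)\le k$. Adding independent fair coins as irrelevant inputs shows that $d(k,\rho)$ is nondecreasing in k.

*Pearson correlation:* we begin with the range in which order one suffices.

**THEOREM 1.** *Let $k\ge2$ and $(k-1)\rho^2\le1$. Let $f:\{\pm1\}^k\to\mathbb R$ be monotone with signs $\sigma_i$, and let X have a ρ-noisy distribution D. Then*
$$\sum_{i=1}^k\sigma_i\operatorname{Cov}(X_i,f(X))\ \ge\ \bigl(1-(k-1)\rho^2\bigr)\,I_D(f).\tag{2}$$
*The factor is best possible, and for $(k-1)\rho^2>1$ the left side can be negative. In particular, $d(k,\rho)=1$ if $(k-1)\rho^2<1$.*

PROOF. After changing signs, all $\sigma_i$ equal 1. The left side is then $\operatorname{Cov}(M,f)$ with $M=\sum_iX_i$.

The laws of Y that give a fixed value of $E[M]$ form a polytope on which both sides of (2) are linear. Its vertices have at most two atoms. We may therefore assume $D=p\mu+q\mu'$, where $p,q>0$, $p+q=1$, and $\mu,\mu'$ are product distributions, possibly equal, with all means $\pm\rho$. Label them so that $E_\mu f\ge E_{\mu'}f$.

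Let a be the number of coordinates where μ has the larger mean, and b the number where μ′ has. By (1) and the law of total covariance,
$$\operatorname{Cov}(M,f)=(1-\rho^2)I_D(f)-2\rho(b-a)\,pq\,(E_\mu f-E_{\mu'}f).$$
If $b\le a$, this gives (2). If $a=0$, monotonicity forces $E_\mu f=E_{\mu'}f$, and (2) follows again.

Otherwise $1\le a<b\le k-a$, so $k\ge3$. By Lemma 1 below, the subtracted term is at most
$$\rho^2(k-2a)(1-\rho^2)^{1-a}I_D(f).$$
The hypothesis gives $(1-\rho^2)^{-1}\le1+1/(k-2)\le e^{1/(k-2)}$. Moreover,
$$k-2a=(k-2)\Bigl(1-\frac{2(a-1)}{k-2}\Bigr)\le(k-2)\,e^{-2(a-1)/(k-2)}.$$
The subtracted term is thus at most $(k-2)\rho^2I_D(f)$, which proves (2).

For sharpness, take $f(x)=x_1$, all $\sigma_i=1$, and $Y=\pm(1,-1,\dots,-1)$ with equal probabilities. For every ρ, the total influence is 1 and the left side of (2) equals $1-(k-1)\rho^2$. The last assertion holds because D has full support, so that $I_D(f)>0$ for nonconstant f. ■

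**LEMMA 1.** *Let μ and μ′ be product distributions with all means ±ρ. Suppose that the set A of coordinates where μ has the larger mean has size $a\ge1$. For increasing f and $p,q>0$ with $p+q=1$,*
$$pq\,(E_\mu f-E_{\mu'}f)\le\frac\rho2(1-\rho^2)^{1-a}\bigl(pI_\mu(f)+qI_{\mu'}(f)\bigr).$$

PROOF. Let $g(j)$ and $g'(j)$ be the conditional means of f under μ and μ′, given that exactly j coordinates in A equal 1. Under both conditional laws, the positions of these j coordinates are uniformly distributed. Hence g and g′ are nondecreasing. Outside A the means of μ are at most those of μ′, so $g\le g'$.

Let $J_s$ be binomial with parameters a and $(1+s)/2$, and put
$$\beta_j(s)=\binom{a-1}{j}\Bigl(\frac{1+s}2\Bigr)^j\Bigl(\frac{1-s}2\Bigr)^{a-1-j},\qquad0\le j<a.$$
For any function h, with $\Delta h(j)=h(j+1)-h(j)$,
$$\frac{d}{ds}E[h(J_s)]=\frac a2\sum_j\beta_j(s)\Delta h(j).\tag{3}$$
Write $\beta_j^\pm=\beta_j(\pm\rho)$. Counting only the influences of the coordinates in A, we obtain
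$$pI_\mu(f)+qI_{\mu'}(f)\ge\frac a2\sum_j\bigl(p\beta_j^+\Delta g(j)+q\beta_j^-\Delta g'(j)\bigr).\tag{4}$$

The numbers $\theta_j=p\beta_j^+/(p\beta_j^++q\beta_j^-)$ are nondecreasing in j. Set $\theta_a=\theta_{a-1}$ and $h(j)=\theta_jg(j)+(1-\theta_j)g'(j)$. Since $g\le g'$, we have $g\le h\le g'$ and
$$\Delta h(j)\le\theta_j\Delta g(j)+(1-\theta_j)\Delta g'(j).$$
Thus $E_\mu f-E_{\mu'}f\le E[h(J_\rho)]-E[h(J_{-\rho})]$, and (3) yields
$$E_\mu f-E_{\mu'}f\le\frac a2\sum_j\bigl(\theta_j\Delta g(j)+(1-\theta_j)\Delta g'(j)\bigr)\int_{-\rho}^{\rho}\beta_j(s)\,ds.\tag{5}$$

To bound the integral, write $s=(2t-1)\rho$ with $0\le t\le1$. Comparing geometric and harmonic means gives
$$(1+\rho)^t(1-\rho)^{1-t}\ge\frac{1-\rho^2}{1-s}\ge(1-\rho^2)(1+s).$$
The same holds with t and s replaced by $1-t$ and $-s$. Therefore
$$\beta_j(s)\le(1-\rho^2)^{1-a}(\beta_j^+)^t(\beta_j^-)^{1-t}.$$
The right side is convex in t. The trapezoid rule at $0,\frac12,1$, followed by the Cauchy–Schwarz inequality, gives
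$$\int_{-\rho}^\rho\beta_j(s)\,ds\le\frac\rho2(1-\rho^2)^{1-a}\Bigl(\sqrt{\beta_j^+}+\sqrt{\beta_j^-}\Bigr)^2\le\frac\rho2(1-\rho^2)^{1-a}\,\frac{p\beta_j^++q\beta_j^-}{pq}.$$
Inserting this in (5) and using (4) proves the lemma. ■

*Correlations of higher order:* beyond the range of Theorem 1, we replace the sum of the inputs by a suitable power.

**THEOREM 2.** *If $\rho^2k\ge1$, then $d(k,\rho)\le770\,\rho^2k$.*

PROOF. For $\rho>1/22$ this follows from $d(k,\rho)\le k$, so let $\rho\le1/22$. Let X be ρ-noisy, and let f be nonconstant and, without loss of generality, increasing. Let N be the number of coordinates of X equal to 1, and put
$$\varphi(l)=E[f\mid N=l]-E[f],\qquad W=4\rho k.$$
It suffices to find a polynomial P of degree at most $770\rho^2k$ with $E[\varphi(N)P(N)]\ne0$.

We first show that φ is increasing at scale W:
$$l'-l\ge W\quad\Longrightarrow\quad\varphi(l')\ge\varphi(l).\tag{6}$$
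Put $\kappa=(1+\rho)/(1-\rho)$. Under a product component of the mixture, conditioned on $N=l$, the set of active coordinates has probability proportional to the product of their odds. These odds lie in $[\kappa^{-1},\kappa]$, and multiplying them all by $\kappa^2$ does not change the conditional law. Lemma 2 below therefore applies with $\Lambda=\kappa^4$ to any two components. Averaging over components gives $\varphi(l')\ge\varphi(l)$ whenever $l'\ge\Lambda l$. Taking complements gives the same conclusion whenever $k-l\ge\Lambda(k-l')$. If both conditions fail, adding the two reversed inequalities yields
$$l'-l<k\,\frac{\Lambda-1}{\Lambda+1}=k\,\frac{4\rho+4\rho^3}{1+6\rho^2+\rho^4}\le W.$$
This proves (6).

Since $\varphi(0)<0<\varphi(k)$, we can define
$$a=\min\{l:\varphi(l)>0\},\qquad b=\max\{l:\varphi(l)<0\}.$$
If $b<a$, then $P(l)=l-(a+b)/2$ works. Otherwise $a<b<a+W$ by (6). Replacing X by $-X$ and $f(x)$ by $-f(-x)$ if necessary, we may assume $a+b\ge k$. Then $a>k/2-W/2$.

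Let $-\gamma<0$ be the minimum of φ on $[a,b]$, and let d be odd. The function $\varphi(l)(l-a)^d$ is nonnegative outside $[a,b]$ and at least $-\gamma W^d$ on $[a,b]$. By (6), it is at least $\gamma(2W)^d$ for $l\le a-2W$. Hence
$$E[\varphi(N)(N-a)^d]\ge\gamma W^d\bigl(2^d\Pr[N\le k/2-10\rho k]-1\bigr).\tag{7}$$

The probability in (7) is at least the corresponding probability for a binomial variable with parameters k and $p=(1+\rho)/2$. For the parameter $q=1/2-11\rho$, the same event has probability at least $1-1/(4\rho^2k)\ge3/4$ by Chebyshev's inequality. The likelihood ratio of these two binomial laws has, under p, second moment
$$\Bigl(1+\frac{(p-q)^2}{p(1-p)}\Bigr)^k=\Bigl(1+\frac{529\rho^2}{1-\rho^2}\Bigr)^k\le e^{531\rho^2k}.$$
By the Cauchy–Schwarz inequality, the probability in (7) is at least $\frac9{16}e^{-531\rho^2k}$. So (7) is positive for every odd $d\ge1+767\rho^2k$, and the least such d is at most $770\rho^2k$. ■

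The next lemma compares conditioned product distributions with different parameters. The case of equal parameters is classical (Efron, 1965), and related comparisons were studied by Broman *et al.* (2012).

**LEMMA 2.** *Let $0<w'_j\le w_j\le\Lambda w'_j$ for $j=1,\dots,k$, and let $0\le l<l'\le k$ with $l'\ge\Lambda l$. Let A be a random l-subset of $\{1,\dots,k\}$ with probability proportional to $\prod_{j\in A}w_j$. Define A′ likewise from l′ and w′. Then A and A′ can be coupled so that $A\subseteq A'$.*

PROOF. Consider the continuous-time chain that replaces $i\in A$ by $j\notin A$ at rate $w_j$. It is irreducible and reversible with respect to the law of A. The same holds for A′ with rates $w'_j$.

We run both chains on pairs $A\subseteq A'$. Put $\delta=l'-l$. For $i\in A$, $h\in A'\setminus A$ and $j\notin A'$, the moves are as follows.

| Move of A | Move of A′ | Rate |
|---|---|---|
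| $i\to j$ | $i\to j$ | $w'_j$ |
| $i\to j$ | $h\to j$ | $(w_j-w'_j)/\delta$ |
| none | $h\to j$ | $w'_j-l(w_j-w'_j)/\delta$ |
| $i\to h$ | none | $w_h$ |

The rates are nonnegative because $l(\Lambda-1)\le\delta$. Every move preserves the inclusion, and summing rates shows that each set follows its own chain. Any stationary distribution of the joint chain is therefore a coupling as required. ■

*Inferring the wiring from one trajectory:* when genes are dependent, a gene can be correlated with a target that it does not regulate. We remove such genes by the method of greedy growth and pruning that Bresler (2015) and Hamilton *et al.* (2017) used for graphical models.

Given states $x^{(0)},\dots,x^{(m+1)}$ and a target j, we use the examples $(x^{(t)},x_j^{(t+1)})$ for $t=1,\dots,m$. For a random example $(X,Z)$ and a set U of genes, put
$$H(U)=E\bigl[(E[Z\mid X_U])^2\bigr]\in[0,1].$$
Let $\hat H$ be this quantity under the empirical distribution. For a single gene i, the gain $H(U\cup\{i\})-H(U)$ is a weighted sum of squared covariances of $X_i$ and Z given $X_U$.

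**Algorithm 1** Finding the regulators of one gene

```
Input: examples for the target gene, order d, threshold τ
U ← ∅
while some S with |S| ≤ d has Ĥ(U ∪ S) − Ĥ(U) ≥ τ do
    U ← U ∪ S
end while
return { i ∈ U : Ĥ(U) − Ĥ(U \ {i}) ≥ τ }
```

**THEOREM 3.** *Fix k, ρ and an integer d with $d(k,\rho)\le d\le k$. There are constants $\tau,C>0$, depending only on these parameters, with the following property. Take any noisy network with n genes and monotone functions of at most k relevant variables, any initial state, and $0<\delta\le1/2$. If $m\ge C\log(n/\delta)$, then with probability at least $1-\delta$ Algorithm 1 returns $\mathrm{rel}(f_j)$ for every j. The total running time is $O(n^{d+1}m)$.*

PROOF. Consider $\sum_{|S|\le d}\operatorname{Var}(E[f\mid X_S])$ for a nonconstant monotone Boolean function f of at most k variables and a ρ-noisy law on those variables. This sum is positive by the choice of d, and it is continuous in the law. There are finitely many such functions and the laws form compact sets, so the sum has a positive minimum $\gamma_0$.

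Now let X be any ρ-noisy vector on n genes and let $E[Z\mid X]=\rho f_j(X)$. Then
$$H(U\cup S)-H(U)=\rho^2E\bigl[\operatorname{Var}\bigl(E[f_j\mid X_{U\cup S}]\,\big|\,X_U\bigr)\bigr].$$
If $U\supseteq\mathrm{rel}(f_j)$, all these gains vanish. Otherwise some assignment to $U\cap\mathrm{rel}(f_j)$ leaves $f_j$ nonconstant, and this assignment has probability at least $\epsilon^k$. Given any value of $X_U$ that extends it, the remaining relevant variables are ρ-noisy. Summing over S shows that some $S\subseteq\mathrm{rel}(f_j)\setminus U$ with $|S|\le d$ has gain at least
$$2\tau:=2^{-k}\rho^2\epsilon^k\gamma_0.$$
This bound does not depend on $|U|$.

The loop adds a set at most $1/\tau$ times. Only sets of size at most $L=\lceil d(1+1/\tau)\rceil$ are therefore evaluated, and the running time follows. Suppose that $|\hat H-H|<\tau/2$ on all these sets, for some ρ-noisy law. Then the loop cannot stop before $U\supseteq\mathrm{rel}(f_j)$. Applying the preceding paragraph to $U\setminus\{i\}$ shows that the last line keeps exactly the relevant genes.

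We use the law
$$\bar D=\frac1m\sum_{t=1}^m\operatorname{Law}\bigl(X^{(t)}\mid X^{(t-1)}\bigr).$$
It depends on the trajectory, but it is always ρ-noisy. Fix j, U and an assignment u, and let $\xi_t$ be either $\mathbf 1[X_U^{(t)}=u]$ or $\mathbf 1[X_U^{(t)}=u]X_j^{(t+1)}$. Let $\mathcal F_t$ be the history up to time t. The average of $E[\xi_t\mid\mathcal F_{t-1}]$ is the corresponding expectation under $\bar D$.

Both $\xi_t-E[\xi_t\mid\mathcal F_t]$ and $E[\xi_t\mid\mathcal F_t]-E[\xi_t\mid\mathcal F_{t-1}]$ are martingale difference sequences with conditional ranges of length at most 2. By the martingale form of Hoeffding's (1963) inequality, the empirical average differs from the expectation under $\bar D$ by more than ζ with probability at most $4e^{-m\zeta^2/8}$.

Finally, $H(U)=\sum_ua_u^2/b_u$, where $b_u=\Pr[X_U=u]$ and $a_u=E[Z\mathbf 1[X_U=u]]$, with $0^2/0=0$. On the convex cone $|a|\le b$, the partial derivatives of $a^2/b$ are bounded by 2 and 1. Errors of at most ζ thus give $|\hat H-H|\le3\cdot2^L\zeta$. Take $\zeta=2^{-L}\tau/7$ and apply a union bound to the at most $2^{L+1}n(n+1)^L$ averages. ■

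## 3 RESULTS—A MATCHING LOWER BOUND

**THEOREM 4.** *There is an absolute constant C such that the following holds for every integer $d\ge1$ and every $0<\rho<1$. For some $k\le Cd/\rho^2$, there are an increasing $f:\{\pm1\}^k\to\{\pm1\}$ and a ρ-noisy X such that f(X) is a fair coin and is independent of $X_S$ whenever $|S|\le d$.*

We shall choose product distributions that concentrate on mutually incomparable regions of the cube. An increasing function can be prescribed separately on each region. This freedom lets us defeat every polynomial of degree d on at least one of them.

*Groups of inputs:* let $K\ge2$ be a large integer constant, chosen last. Split $k=rg$ coordinates into $r=Kd$ groups $G_1,\dots,G_r$ of size $g=\lceil(88/\rho)^2\rceil$. Put
$$s_a(x)=g^{-1/2}\sum_{i\in G_a}x_i,\qquad\ell(x)=\sum_{a=1}^rs_a(x).$$
A function is *symmetric* if it depends only on $s=(s_1,\dots,s_r)$.

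Let λ be the uniform probability measure on $\Omega=[-44,44]^r$. For $y\in\Omega$, let $P_y$ be the product distribution with mean $y_a/\sqrt g$ on $G_a$. Then $E_y[s]=y$. All means are at most $\rho/2$ in absolute value, so every mixture of the $P_y$ is ρ-noisy.

*Polynomials:* let V be the space of symmetric functions of degree at most d. Its dimension R is at most $\binom{r+d}{d}$. We give V the Euclidean norm
$$\|p\|^2=\int\|p\|_y^2\,d\lambda(y),\qquad\text{where }\|p\|_y^2=E_y[p^2].$$
Call a quantity *moderate* if it is at most $K^{O(d)}$, with an absolute implied constant. Both r and R are moderate. For fixed $c>0$, a moderate quantity times $e^{-cr}$ is less than 1 once K is large, uniformly in d and ρ.

Let Q be a polynomial of degree at most 2d on Ω. Expand it in products of normalized Legendre polynomials, whose factors of degree j are bounded by $\sqrt{2j+1}\le3^{j/2}$. The Cauchy–Schwarz inequality gives $\sup|Q|\le L\|Q\|_{L^2(\lambda)}$, where $L=3^d\binom{r+2d}{2d}^{1/2}$ is moderate. It follows that
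$$\sup|Q|\le L^2\|Q\|_{L^1(\lambda)},\qquad\lambda\Bigl\{|Q|\ge\frac{\sup|Q|}{2L}\Bigr\}\ge\frac3{4L^2}.\tag{8}$$
Taking $Q(y)=\|p\|_y^2$ shows that $\|p\|_y\le L\|p\|$ for all $p\in V$ and $y\in\Omega$.

PROOF OF THEOREM 4. Let Φ be the set of symmetric increasing functions with values ±1, constants included. For $\phi\in\Phi$, define $v(y,\phi)\in V$ by $\langle v(y,\phi),p\rangle=E_y[p\phi]$. Then $\|v(y,\phi)\|\le L$. Lemma 3 below provides $\eta\in(0,1]$, with $1/\eta$ moderate, such that for every $p\in V$
$$\lambda\bigl\{y:\langle v(y,\phi),p\rangle\le-\eta\|p\|\text{ for some }\phi\in\Phi\bigr\}\ge\eta.\tag{9}$$

*Choosing the components.* We use the iteration from the perceptron convergence proof (Novikoff, 1962). Let $e_1,\dots,e_R$ be an orthonormal basis of V. For each of the 2R targets $t=\pm\eta e_i$, start at $w=0$ and perform $J=\lceil16RL^2/\eta^2\rceil$ steps. In each step, choose a pair $(y,\phi)$ whose vector v satisfies $\langle v,w\rangle\le-\eta\|w\|$, and replace w by $w+v-t$.

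Since $\langle v-t,w\rangle\le0$, each step increases $\|w\|^2$ by at most $4L^2$. The average of the J chosen vectors is therefore within $2L/\sqrt J\le\eta/(2\sqrt R)$ of t.

In every step we also require
$$\Bigl|\sum_ay_a\Bigr|\le r,\qquad\|y-y'\|_1\ge11r\ \text{ for every }y'\text{ chosen earlier, for any target}.\tag{10}$$
By Hoeffding's inequality, the first condition excludes measure at most $2e^{-r/3872}$. Each earlier point excludes measure at most $(22r)^r/(r!\,88^r)\le(e/4)^r$. The total number 2RJ of steps is moderate, so for large K the excluded measure is less than η. By (9), a choice is always possible.

Denote the chosen pairs by $(y_z,\phi_z)$. For every unit vector p, some target has $\langle t,p\rangle\le-\eta/\sqrt R$. Hence
$$E_{y_z}[p\phi_z]\le-\frac{\eta}{2\sqrt R}\quad\text{for some }z.\tag{11}$$

*Joining the functions.* Let $B_z=\{x:\|s(x)-y_z\|_1\le2r\}$. Under $P_{y_z}$, the function $\|s-y_z\|_1$ has mean at most r, and one coordinate changes it by at most $2/\sqrt g$. The bounded differences inequality (McDiarmid, 1989) gives $P_{y_z}(B_z)\ge1-e^{-r/2}$.

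Points of different regions are incomparable. Indeed, suppose that $x\in B_z$, $x'\in B_{z'}$ and $x\le x'$, with $z\ne z'$. Then (10) gives the contradiction
$$7r\le\|s(x')-s(x)\|_1=\ell(x')-\ell(x)\le6r.$$
Define $f(x)=1$ if $x\ge x'$ for some z and some $x'\in B_z$ with $\phi_z(x')=1$, and $f(x)=-1$ otherwise. Then $f\in\Phi$, and $f=\phi_z$ on $B_z$. For a unit vector p and large K,
$$\bigl|E_{y_z}[p(f-\phi_z)]\bigr|\le2Le^{-r/4}<\frac\eta{2\sqrt R}.$$
By (11), every nonzero $p\in V$ has $E_{y_z}[pf]<0$ for some z.

*Choosing the weights.* No hyperplane strictly separates the origin from the vectors $v(y_z,f)$, so some convex combination of them is zero. Let X follow the corresponding mixture of the $P_{y_z}$. Then $E[p(X)f(X)]=0$ for all $p\in V$.

Both f and the law of X are invariant under permutations within groups. Averaging over these permutations extends the identity to all polynomials of degree at most d. Thus $E[f(X)\mid X_S]=0$ whenever $|S|\le d$. Since $k=Kd\lceil(88/\rho)^2\rceil$, the theorem follows. ■

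**LEMMA 3.** *There is $\eta\in(0,1]$, with $1/\eta$ moderate, such that (9) holds for every $p\in V$.*

PROOF. We may assume $\|p\|=1$. Put
$$q(y)=E_y[p],\qquad\omega(y)=\max_{\phi\in\Phi}\bigl(-E_y[p\phi]\bigr).$$
The constant functions show that $\omega\ge|q|$. We claim that, for a moderate B,
$$\|p\|_y\le B\bigl(\omega(y)+\sup_\Omega|q|\bigr)\quad\text{for all }y\in\Omega.\tag{12}$$

Fix y. We use the following form of hypercontractivity (O'Donnell, 2014, Chapter 10). If independent bits take each value with probability at least 1/4, then every polynomial u of degree at most j satisfies $\|u\|_4\le6^{j/2}\|u\|_2$. By Hölder's inequality, it also satisfies $\|u\|_2\le6^j\|u\|_1$.

Let T be the averaging operator that independently resamples each coordinate from $P_y$ with probability 1/2. It is self-adjoint in $L^2(P_y)$ and multiplies the orthogonal component of degree j by $2^{-j}$. The function $\psi=T\operatorname{sgn}(Tp)$ is symmetric, is bounded by 1 in absolute value, and satisfies
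$$E_y[p\psi]=E_y|Tp|\ge12^{-d}\|p\|_y.\tag{13}$$

Changing one coordinate changes ψ by at most $2C_0/\sqrt g$, for an absolute constant $C_0$. To see this, let Z be the number of active coordinates among the other $g-1$ members of its group after resampling. By symmetry, the change is at most the total variation distance between Z and $Z+1$. The variable Z is a sum of independent Bernoulli variables with parameters in $[1/8,7/8]$. Its law is unimodal, so this distance equals its largest atom, which is $O(g^{-1/2})$ by Fourier inversion.

It follows that $h=C_0(\ell-E_y\ell)-\psi$ is symmetric and increasing. As $\operatorname{Var}_y(\ell)\le r$, hypercontractivity gives $\|h^2\|_y=O(r)$.

Let $h_W$ be h truncated to $[-W,W]$. Then $h_W/W$ is the average of $\operatorname{sgn}(h-t)\in\Phi$ over $t\in[-W,W]$, where we put $\operatorname{sgn}0=1$. Hence $E_y[ph_W]\ge-W\omega(y)$. Also $|h-h_W|\le h^2/W$. Together with (13), this gives
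$$12^{-d}\|p\|_y\le C_0\operatorname{Cov}_y(p,\ell)+W\omega(y)+O(r/W)\,\|p\|_y.$$
Choose $W=O(12^dr)$ so that the last term is at most half the left side.

By (1),
$$\operatorname{Cov}_y(p,\ell)=\sum_a(1-y_a^2/g)\,\frac{\partial q}{\partial y_a}.$$
Markov's inequality states that a polynomial of degree d bounded by 1 on $[-1,1]$ has derivative at most $d^2$ there. So this covariance is at most $rd^2\sup|q|$, and (12) follows.

Put $\beta=(2B)^{-1}(2L)^{-1/2}$. By (8), $\|p\|_y\ge(2L)^{-1/2}$ on a set of measure at least $3/(4L^2)$. If $\sup|q|\le\beta$, then (12) gives $\omega\ge\beta$ on this set. If $\sup|q|>\beta$, then (8) applied to q gives $\omega\ge|q|\ge\beta/(2L)$ on a set of measure at least $3/(4L^2)$. In both cases $\eta=\min\{\beta/(2L),\,3/(4L^2)\}$ works. ■

Theorem 4 and monotonicity in k give $d(k,\rho)\ge\lfloor\rho^2k/C\rfloor+1$. With Theorems 1 and 2, this determines the order.

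**COROLLARY 1.** *There are absolute constants $c_1,c_2>0$ such that, for all $k\ge1$ and $0<\rho<1$,*
$$c_1(1+\rho^2k)\le d(k,\rho)\le c_2(1+\rho^2k).$$

## 4 DISCUSSION

At the level of correlations, identity (1) has two consequences: regulators are correlated with their target, and other genes are not. The second fails for dependent genes. Theorem 1 shows that the first survives in the aggregate when $(k-1)\rho^2<1$, for example at in-degree 5 with flip probability above 1/4. Because noisy distributions are closed under conditioning, this aggregate statement is enough to find every regulator. The running time $O(n^2m)$ of Maucher *et al.* (2011) is then achieved on a single trajectory, with no assumption of stationarity or mixing.

The parameter $\rho^2k$ also governs the decay of information in noisy circuits of fan-in k (Evans and Schulman, 1999). Here it arises from a comparison of two scales. The dependence between genes can disturb the order of the conditional means over a window of width $O(\rho k)$, while the noise spreads the number of active inputs over a width of about $\sqrt k$. The required degree is the square of their ratio.

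The results have several limits. The factor in Theorem 1 is exact, but the point at which all individual correlations can vanish together is located only up to a constant factor in $\rho^2k$. The constant 770 is not optimized, and it improves on the trivial bound only for ρ below about 0.036. The constants of Theorem 3 come from a compactness argument and can be very large, so that theorem describes growth in n and does not supply practical sample sizes. Our noise acts on the dynamics, whereas the simulations of Maucher *et al.* (2011) add noise to the measurements.

Theorem 4 bounds the order of correlation, not the running time of arbitrary algorithms. Its distribution occurs in a monotone network one step after a suitable random start, if the k input genes copy their own states. We do not claim that it occurs as a steady state.

## 5 CONCLUSION

For monotone functions, independent update errors can partly replace the assumption of independent genes. Pearson correlation detects a regulator whenever $(k-1)\rho^2<1$, by a sharp inequality between covariance and influence. In general, correlations of order $\Theta(1+\rho^2k)$ are sufficient and, in the worst case, necessary. For fixed in-degree and noise rate, conditional correlations of this order recover the whole wiring from one exactly observed trajectory of logarithmic length.
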